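# Quality of Service Routing with Upstream Rejection: A Five-Hop Stability Threshold in the High-Bandwidth Fluid Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the QoS routing algorithm of Lin and Shroff, each link adjusts an implicit cost according to the load of the connection requests that it sees. When requests rejected upstream are not forwarded, this measurement is biased. In this paper, we ask when the algorithm survives the bias. We work in a noiseless fluid model of a large loss network, with smooth concave utilities and stepsizes inversely proportional to link capacities. For connections of equal bandwidth, we show the following: (1) With a small stepsize and sufficiently many dual updates per primal update, the algorithm converges to the optimal set if paths have at most four hops. With five hops, it reaches any prescribed neighborhood of that set, and never leaves the neighborhood if it starts close enough. (2) With six hops, the optimum can be unstable for every small stepsize and every number of dual updates. (3) With a fixed number of dual updates and a small stepsize, the algorithm can oscillate forever even on two-hop paths. We also show that lowering costs more slowly than raising them extends the convergence in (1) to arbitrary hop counts and bandwidths.

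## 1 Introduction

Lin and Shroff [5] treat QoS routing in a high-bandwidth network as a distributed optimization. Sources choose routing probabilities from the implicit costs of their paths. Each link moves its cost in proportion to the difference between its offered load and its capacity. This difference is a component of the negative gradient of a dual function, and the convergence proof rests on that fact.

A link, however, may not know its offered load. If a request is discarded at the first link that cannot carry it, later links never see it. This is noted in [5, Section 4], where it is argued informally that the error is negligible in a large system: overloaded links raise their costs, the overload disappears, and the bias disappears with it.

That argument correctly identifies the stationary points, but it does not show that they are reached. An overloaded link hides traffic from the links behind it. These links may then *lower* their costs although they too are overloaded, and so attract more traffic. One link moves in the right direction while several move in the wrong one. We ask which effect prevails.

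We answer this question in the fluid model of Section 2. For connections of equal bandwidth and stepsizes normalized by capacity, the answer has three parts.

(1) *Five hops are safe.* If no path has more than five links, the biased update is a descent direction for the dual function, in every topology and at every level of overload. When the stepsize is small and the dual loop is long, this yields convergence for four hops, and convergence to any prescribed accuracy for five.

(2) *Six hops are not.* There is a six-hop network with equal capacities whose unique stationary point is unstable, however small the stepsize and however long the dual loop.

(3) *The dual loop must be long.* With exact measurements, any fixed number of dual updates works if the stepsize is small [5]. With upstream rejection this fails on a triangle, where the algorithm can oscillate forever and leave more than 15% of the capacity idle.

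The proof of (1) also gives a remedy for long paths and unequal bandwidths. It suffices to scale down the cost decreases by an explicit factor.

### 1.1 Related Work

The convergence theory of dual flow control [7] assumes that each link sees the source rates. Lin and Shroff [5, 6] extend the dual approach to multiple paths by the proximal method [10], and [6] also studies measurement noise. Chen and Loris [2] prove convergence of a general nested primal-dual scheme with averaged inner iterates and exact gradients. These results do not cover our bias, which depends on the state and is of the same order as the gradient, even near the optimum.

The closest work that we know is by Andrews and Slivkins [1]. They show that TCP-like flow control in a network of queues can oscillate when congestion depends on arriving traffic rather than on injection rates. Our model has neither queues nor delays. To our knowledge, neither a convergence guarantee for the algorithm of [5] under this bias nor a hop threshold has been given before.

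We use several classical tools. The fluid model is Kelly's [4]. The principle that an update only needs to make an acute angle with the true descent direction is that of pseudogradient methods [9]. Lemma 6 is an error bound in the style of Luo and Tseng [8], and Appendix C uses the method of averaging [11].

Section 2 presents the model. Section 3 gives the positive results, and Section 4 gives the counterexamples. Section 5 discusses implementation, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 QoS Routing with Upstream Rejection

### 2.1 The Model

There are $L$ links, and link $l$ has capacity $R_l>0$. There are $J$ paths. Each path is an ordered list of at most $h$ distinct links and belongs to one class. Class $i$ has demand $d_i>0$, measured in bandwidth. Let $x_j$ be the load offered to path $j$, which is the demand of its class times its routing probability. Let $s_i(x)$ be the sum of $x_j$ over the paths of class $i$, let $H$ be the link-path incidence matrix, and let
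$$\Omega=\{x\ge 0: s_i(x)\le d_i \text{ for all } i\}.$$
The routing problem of [5] is
$$f^*=\max\Big\{f(x)=\sum_i f_i(s_i(x)) : x\in\Omega,\ Hx\le R\Big\}. \tag{1}$$

We assume that each $f_i$ is concave and $C^2$ on $(0,d_i]$, and that either it is $C^2$ on $[0,d_i]$ or $f_i'(0+)=\infty$. We set $f_i(0)=f_i(0+)$, which may be $-\infty$. This covers the linear, logarithmic and hop-weighted utilities used in [5].

Each connection on path $j$ needs bandwidth $r_j>0$. Let $\rho=r_{\max}/r_{\min}$. In the large-capacity limit of a loss network [4], links block as if independently, and link $l$ passes a request of bandwidth $r$ with probability $\exp(-r\tau_l)$. Put
$$w_j=r_j\sum_{l\in j}\tau_l,\qquad B_j=1-\exp(-w_j).$$
Thus $B_j$ is the blocking probability of path $j$. The vector $\tau\ge0$ satisfies
$$\sum_{j\ni l}x_j\exp(-w_j)\le R_l,\quad\text{with equality if }\tau_l>0. \tag{2}$$
These are the optimality conditions for minimizing $\sum_j (x_j/r_j)\exp(-w_j)+\sum_lR_l\tau_l$ over $\tau\geq 0$. Hence a solution exists, and the carried loads $x_j\exp(-w_j)$ are unique. If $\tau$ is not unique, our results hold for every choice.

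Write $m\prec_j l$ if link $m$ precedes link $l$ on path $j$. The load of path $j$ that reaches link $l$ is
$$a_{jl}=x_j\exp\Big(-r_j\sum_{m\prec_j l}\tau_m\Big).$$
The *true excess load* and the *measured excess load* at link $l$ are, respectively,
$$e_l=\sum_{j\ni l}x_j-R_l,\qquad g_l=\sum_{j\ni l}a_{jl}-R_l.$$
Let $\Lambda=\sum_jx_jB_j$ be the total rejected load. By (2),
$$e_l\le\Lambda,\qquad 0\le e_l-g_l\le\Lambda. \tag{3}$$
Since $a_{jl}\ge x_j\exp(-w_j)\exp(r_j\tau_l)$, (2) also gives
$$\tau_l>0\ \Longrightarrow\ g_l\ge R_l\big(\exp(r_{\min}\tau_l)-1\big)\ge R_lr_{\min}\tau_l>0. \tag{4}$$

We take these equations as our model. They represent a large network in which blocking settles between cost updates and measurement noise is averaged out. All results below concern this model.

### 2.2 The Distributed Algorithm

Let $V$ be a positive diagonal matrix of proximal weights, and write $\|v\|_V^2=v^TVv$. For implicit costs $q\ge0$ and an auxiliary vector $y\in\Omega$, define
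$$\mathcal L(x,q,y)=f(x)-q^T(Hx-R)-\tfrac12\|x-y\|_V^2 .$$
Let $x(q,y)$ be its maximizer over $\Omega$, and let $D(q,y)$ be the maximum. The map $x(q,y)$ is a proximal map and is therefore Lipschitz. Moreover, $\nabla_qD=-e$, evaluated at $x(q,y)$.

Write $v^+=\max(v,0)$ and $v^-=\max(-v,0)$. Fix $0<\alpha\le1$, $\eta>0$ and an integer $K\ge1$.

**Algorithm $\mathcal A$.** In round $t$:

- A1) Let $q(t,0)=q(t)$. For $k=0,\dots,K-1$, offer the loads $x(q(t,k),y(t))$, measure $g$, and set
$$q_l(t,k+1)=\Big[q_l(t,k)+\frac{\alpha}{R_l}\big(g_l^+-\eta g_l^-\big)\Big]^+. \tag{5}$$
- A2) Set $q(t+1)=q(t,K)$ and $y(t+1)=x(q(t+1),y(t))$.

For $\eta=1$, this is the algorithm of [5] with stepsizes $\alpha/R_l$ and the biased measurement. For $\eta<1$, costs fall more slowly than they rise.

A pair $(y,q)$ is *stationary* if $x(q,y)=y$, $g\le0$ and $q^Tg=0$. By (3) and (4), either of the conditions $e\le0$ and $g\le0$ forces $\tau=0$, and hence $g=e$. The stationary points are therefore exactly the optimal primal-dual pairs of (1). We denote this set by $Z^*$, and measure the error in round $t$ by
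$$\delta(t)=\max_{0\le k\le K}\operatorname{dist}\big((y(t),q(t,k)),Z^*\big).$$

## 3 Convergence under Upstream Rejection

Our results depend on the number
$$\sigma=\frac{\eta\rho(h-1)}{4}.$$
When $\eta=\rho=1$, the condition $\sigma\le1$ says that $h\le5$.

To see where the constant 4 comes from, consider $h$ unit links in series that share almost all of their traffic. Overload the first link by a small amount $\xi$, and each of the others by $\theta\xi$. The first link removes about $\xi$ of the load, so the others measure about $-(1-\theta)\xi$. Hence
$$e^Tg\approx\xi^2\,[1-(h-1)\theta(1-\theta)].$$
The worst case is $\theta=1/2$. We next show that no topology and no amount of overload leads to a worse threshold.

### 3.1 The Biased Update Is a Descent Direction

**Lemma 1** *Let $x\ge0$ and $q\ge0$, and write the result of the update (5) as $q+\alpha\Delta$. Then*
$$e^T\Delta\ \ge\ \frac1\rho\sum_jx_jB_j\Big[w_j-4\sigma\tanh\frac{w_j}{4}\Big]+\sum_le_l^-|\Delta_l|. \tag{6}$$
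*In particular, $e^T\Delta\ge0$ if $\sigma\le1$.*

**Proof:** We consider three disjoint sets of links.

*Rejecting links* are those with $\tau_l>0$. At such a link, (2) gives $e_l=\sum_{j\ni l}x_jB_j$, and (4) gives $\Delta_l\ge r_{\min}\tau_l$. Together, these links contribute to $e^T\Delta$ at least
$$\sum_jx_jB_j\,r_{\min}\sum_{l\in j}\tau_l\ \ge\ \frac1\rho\sum_jx_jB_jw_j .$$

*Misled links* are those with $g_l<0<e_l$. Fix one, and let $X=R_l+e_l$ and $A=R_l+g_l$. Since $\Delta_l\ge\eta g_l/R_l$,
$$-\frac{e_l\Delta_l}{\eta}\le\frac{(X-R_l)(R_l-A)}{R_l}=X+A-R_l-\frac{XA}{R_l}\le\big(\sqrt X-\sqrt A\big)^2.$$
Apply the triangle inequality to the vectors $(\sqrt{x_j})_{j\ni l}$ and $(\sqrt{a_{jl}})_{j\ni l}$, and use $x_j\exp(-w_j)\le a_{jl}\le x_j$. This gives
$$\big(\sqrt X-\sqrt A\big)^2\le\sum_{j\ni l}x_j\big(1-\exp(-w_j/2)\big)^2=\sum_{j\ni l}x_jB_j\tanh\frac{w_j}4 .$$
A path with $w_j>0$ contains a rejecting link, and hence at most $h-1$ misled links. The misled links therefore contribute at least
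$$-\eta(h-1)\sum_jx_jB_j\tanh\frac{w_j}{4}.$$

*Underloaded links* are those with $e_l<0$. Here $g_l<0$, so $e_l\Delta_l=e_l^-|\Delta_l|$.

Every remaining link has $e_l=0$ or $0\le g_l\le e_l$, so its contribution is nonnegative. Summing proves (6). The last claim follows from $4\tanh(w/4)\le w$. *Q.E.D.*

### 3.2 Convergence of the Algorithm

**Proposition 2** *Fix the network, the utilities, $V$, $\eta$ and a bound on the initial implicit costs.*

*(a) If $\sigma<1$, there are $\alpha_0,T_0>0$ such that, whenever $\alpha\le\alpha_0$ and $\alpha K\ge T_0$, we have $\delta(t)\to0$ and $Z^*$ is Lyapunov stable.*

*(b) If $\sigma\le1$, then for every $\epsilon>0$ there are $\alpha_0,T_0,\delta_0>0$ such that, whenever $\alpha\le\alpha_0$ and $\alpha K\ge T_0$,*

- *$\limsup_t\delta(t)\le\epsilon$, and*
- *$\sup_t\delta(t)\le\epsilon$ if the initial state is within $\delta_0$ of $Z^*$.*

*Further, if $\sigma\le 1$ and round $t$ uses parameters with $\alpha_t\to0$ and $\alpha_tK_t\to\infty$, then $\delta(t)\to0$.*

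The idea is as follows. Lemma 1 controls the value of the dual function, rather than the distance to an optimal cost vector that is used in [5]. We therefore track the duality gap of the proximal subproblem. A long round reduces this gap by a large factor. The primal update can increase it again, but only in proportion to the progress that the update makes. The proof is in Appendix A.

*Remark:* Any $\eta<4/(\rho(h-1))$ gives $\sigma<1$. Part (a) thus applies to every network after a purely local change to the cost update.

### 3.3 Extension to Packet Dropping

In a packet network, traffic that is dropped downstream has already used capacity upstream. Take $r_j=1$, and replace (2) by
$$\exp(-\tau_l)\sum_{j\ni l}a_{jl}\le R_l,\quad\text{with equality if }\tau_l>0.$$
A solution exists by Brouwer's theorem, and (3) and (4) still hold. We claim that, for $\eta=1$ and $h\le5$, inequality (6) holds with its first sum halved. Proposition 2 then follows for this model by the same proof.

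Let $w_{jl}=\tau_l+\sum_{m\prec_jl}\tau_m$. At a dropping link, concavity gives
$$e_l=\sum_{j\ni l}x_j\big(1-\exp(-w_{jl})\big)\ge\sum_{j\ni l}x_jB_j\frac{w_{jl}}{w_j}.$$
Suppose that path $j$ has $k\ge1$ dropping links. Then
$$\sum_{l\in j}\tau_lw_{jl}=\frac12\Big(w_j^2+\sum_{l\in j}\tau_l^2\Big)\ge\frac{k+1}{2k}w_j^2 .$$
The path has at most $h-k$ misled links. Also $h-k\le(h-1)\frac{k+1}{2k}$, because $(k-1)(2k+1-h)\ge0$. Its net contribution in the proof of Lemma 1 is therefore at least
$$\frac{k+1}{2k}\,x_jB_j\Big[w_j-(h-1)\tanh\frac{w_j}4\Big],$$
which proves the claim.

## 4 Instability under Upstream Rejection

Proposition 2 requires both $\sigma\le1$ and long rounds. We now show that neither requirement can be dropped. In both examples, all capacities and bandwidths equal 1, $V$ is the identity, and each class has a single path.

### 4.1 Long Paths

**Proposition 3** *Let $h\ge3$ and $\eta\lfloor(h-1)^2/4\rfloor>h-1$. There are a network with paths of at most $h$ hops, with linear and quadratic utilities and a unique stationary point, and a number $\epsilon_0>0$ with the following property. For every $\alpha\in(0,1]$ and every $K$, there are initial states arbitrarily close to the stationary point for which $\sup_t\delta(t)>\epsilon_0$.*

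For $\eta=1$ and $h=6$, the hypothesis reads $6>5$. The network is then a line of six links filled mostly by through traffic. Each of several small classes uses the first link and two of the other five. When these classes grow by a total of $\xi$, the first cost rises at rate about $\xi$, and each later cost falls at rate about $3\xi/5$. Their paths become cheaper, and they grow further. The proof is in Appendix B. Only the first link rejects in this example, so it also applies to the model of Section 3.3.

Thus, for $\eta=\rho=1$, *the conclusion of Proposition 2(b) holds for all networks with at most $h$ hops if and only if $h\le5$.* For $\rho=1$ and every odd $h\ge3$, the condition $\eta\le4/(h-1)$ is likewise exact. Since all capacities in the example are equal, no other way of choosing stepsizes as a function of capacity improves these thresholds.

### 4.2 Short Rounds

Take three links forming a directed triangle, and let $\eta=1$. Each link has a one-hop class with demand $3/2-2\varepsilon$ and utility $f_i(s)=s$. Each pair of consecutive links has a two-hop class with demand $\varepsilon$ and utility $f_i(s)=3s$. At the unique stationary point, all costs equal 1, the two-hop classes are fully admitted, and all links are full.

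**Proposition 4** *Fix a sufficiently small $\varepsilon>0$. For all $\alpha$ and $K$ with $\alpha K\le\varepsilon^4$, there is a set of initial states with nonempty interior from which the algorithm does not converge. The load offered to each link exceeds $1.4$ infinitely often and falls below $0.6$ infinitely often. The limit superior of its time-averaged carried load is less than $0.85$.*

When $\alpha K$ is small, the load and the cost of each link form a weakly damped oscillator. Upstream rejection lets each oscillator drive the next one. If their phases are a third of a period apart, this coupling supplies more energy than the damping removes. The proof is in Appendix C.

*Remark:* For each fixed $K$ and all small $\alpha$, the algorithm with exact measurements converges on this network [5, Proposition 2]. The oscillation is caused by the bias alone, and its amplitude does not shrink with the stepsize.

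## 5 Implementation Issues

If rejected requests can be forwarded to the end of their paths, the bias disappears. Otherwise, our results suggest three rules:

- Divide each stepsize by the capacity of its link.
- Keep $\alpha K$ large. Reducing $\alpha$ without increasing $K$ can move a convergent system into the regime of Proposition 4.
- When paths are long or bandwidths differ, choose $\eta<4/(\rho(h-1))$.

The last rule needs only upper bounds on $h$ and $\rho$. It should be applied to a well-averaged measurement, because for $\eta\ne1$ the update is nonlinear, and zero-mean noise in $g_l$ then introduces a bias of its own.

## 6 Conclusion and Future Work

In this paper, we studied the effect of upstream rejection on optimization based QoS routing in a fluid model. The bias preserves the stationary points but can destroy their stability. For equal bandwidths, small normalized stepsizes and long rounds, the threshold is five hops. Slower cost decreases remove this restriction, while short rounds can fail with two hops.

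Several questions remain: (1) At $\sigma=1$, we prove exact convergence only with varying parameters. (2) Proposition 3 shows instability, and does not exclude a later return to the optimum. (3) We do not claim that the dependence on $\rho$ is sharp. (4) Finite capacities and measurement noise are outside our model.

## Appendix

## A Proof of Proposition 2

### A.1 Preliminaries

**Lemma 5** *For all sufficiently large $Q$, the compact set $\mathcal X=\Omega\times[0,Q]^L$ contains $Z^*$ and is invariant under the dual and primal updates, for every $\alpha\le1$.*

**Proof:** Let $x=x(q,y)$, and suppose that $e_l\ge0$. Some path $j\ni l$, say of class $i$, has $x_j\ge R_l/J$. Decreasing $x_j$ is feasible and cannot increase $\mathcal L$. Hence
$$q_l\le(H^Tq)_j\le f_i'(s_i(x))-V_{jj}(x_j-y_j)\le f_i'(R_l/J)+V_{jj}d_i .$$
Thus $e_l<0$ whenever $q_l$ exceeds a fixed constant, and $q_l$ then decreases. Finally, one update raises $q_l$ by at most $\sum_id_i/R_l$. *Q.E.D.*

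Fix such a $Q$ that also bounds the initial costs. Below, $c$ and $C$ denote positive constants that do not depend on $\alpha$, $K$ or the state in $\mathcal X$.

Let
$$F(y)=\max\{f(x)-\tfrac12\|x-y\|_V^2: x\in\Omega,\ Hx\le R\},$$
and let $\hat x(y)$ be the maximizer. Define
$$E(y)=f^*-F(y),\qquad\Gamma(q,y)=D(q,y)-F(y),\qquad W=E+\Gamma/6 .$$
By the standard properties of Moreau envelopes, $F$ and $D(q,\cdot)$ are concave, with gradients $V(\hat x(y)-y)$ and $V(x(q,y)-y)$. Since $F=f^*$ at any solution of (1), concavity gives
$$0\le E(y)\le C\|\hat x(y)-y\|_V. \tag{7}$$
Since $\mathcal L$ is strongly concave in $x$ and $\mathcal L(\hat x(y),q,y)\ge F(y)$,
$$\Gamma(q,y)\ge\tfrac12\|x(q,y)-\hat x(y)\|_V^2. \tag{8}$$

If $W=0$, then $y=\hat x(y)$ solves (1), $x(q,y)=y$, and $q^T(Hy-R)=0$. Hence $(y,q)\in Z^*$. Conversely, $W=0$ on $Z^*$. Since $W$ is continuous and $\mathcal X$ is compact, $W$ tends to zero along a sequence if and only if the distance to $Z^*$ does.

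We next bound the gap by the residual
$$N=\|e^+\|^2+\sum_le_l^-\min(q_l,e_l^-).$$
We use Hoffman's bound [3]: the distance from $x$ to a fixed nonempty polyhedron $\{Mx\le b\}$ is at most a constant times $\|(Mx-b)^+\|$.

**Lemma 6** *On $\mathcal X$, we have $\Gamma\le CN$.*

**Proof:** Let $x=x(q,y)$, and let $\mathcal F$ be the face of $\Omega$ that contains $x$ in its relative interior. Put
$$S=\{l:q_l>e_l^-\},\qquad v^2=\|e^+\|^2+\sum_{l\in S}(e_l^-)^2,$$
so that $N=v^2+\sum_{l\notin S}q_le_l^-$. Consider the polyhedron
$$\Pi=\{x'\in\mathcal F:Hx'\le R,\ (Hx')_l=R_l\text{ for }l\in S\}.$$
If $\Pi$ is empty, then $v$ is bounded away from zero on the compact set $\mathcal F$. There are finitely many pairs $(\mathcal F,S)$. Hence there is $v_0>0$ such that $v<v_0$ implies $\Pi\ne\emptyset$. Since $\Gamma$ is bounded, it suffices to treat $v<v_0$. Hoffman's bound then gives $x'\in\Pi$ with $\|x'-x\|\le Cv$.

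If $f_i'(0+)=\infty$, then $s_i(x(q,y))$ is positive, and by compactness it is bounded away from zero on $\mathcal X$. After reducing $v_0$, the Hessian of $f$ is therefore uniformly bounded on the segment from $x$ to $x'$. The derivative of $\mathcal L$ at $x$ vanishes along $\mathcal F$, so $\mathcal L(x',q,y)\ge D(q,y)-Cv^2$. Since $x'$ is feasible,
$$F(y)\ge\mathcal L(x',q,y)+q^T(Hx'-R)\ge D(q,y)-Cv^2-\sum_{l\notin S}q_l(e_l^-+Cv).$$
For $l\notin S$, we have $2q_lv\le q_l^2+v^2\le q_le_l^-+v^2$. The result follows. *Q.E.D.*

### A.2 The Dual and Primal Updates

**Lemma 7** *Fix $y$, and let $\Gamma$ and $\Gamma'$ be the gaps before and after one update (5).*

*1) If $\sigma<1$, then $\Gamma'\le(1-c\alpha)\Gamma$ for all sufficiently small $\alpha$.*

*2) If $\sigma\le1$, then $\Gamma'\le\Gamma-c\alpha\Gamma^2+C\alpha^2$.*

**Proof:** Let $G=e^T\Delta$ and $P=\sum_le_l^-|\Delta_l|$. Since $\nabla_qD=-e$ is Lipschitz,
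$$\Gamma'\le\Gamma-\alpha G+C\alpha^2\|\Delta\|^2. \tag{9}$$
If $e_l<0$, then
$$|\Delta_l|=\min(q_l/\alpha,\ \eta g_l^-/R_l)\ge c\min(q_l,e_l^-).$$
Together with (3), this gives
$$N\le C(\Lambda^2+P). \tag{10}$$
By (3), we also have $|\Delta_l|\le C(e_l^-+\Lambda)$ at every link. Multiplying by $|\Delta_l|$, applying Young's inequality and summing gives
$$\|\Delta\|^2\le C(\Lambda^2+P). \tag{11}$$

Suppose that $\sigma<1$. The bracket in (6) is at least $(1-\sigma)w_j\ge(1-\sigma)B_j$. Since $\sum_jx_j$ is bounded, Jensen's inequality yields $G\ge c\Lambda^2+P$. By (10), (11) and Lemma 6, both $\Gamma$ and $\|\Delta\|^2$ are at most $CG$. Part 1 follows from (9).

Now suppose that $\sigma\le1$. The function
$$\frac{w-4\tanh(w/4)}{(1-\exp(-w))^3}$$
is positive and continuous on $(0,\infty)$, with limits $1/48$ at zero and $\infty$ at infinity. The bracket in (6) is therefore at least $cB_j^3$, and Jensen's inequality yields $G\ge c\Lambda^4+P$. Since $P$ is bounded, (10) and Lemma 6 give $\Gamma^2\le CG$. Since $\Delta$ is bounded, Part 2 follows from (9). *Q.E.D.*

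**Lemma 8** *Let $\gamma=\Gamma(q(t+1),y(t))$ and $p=\|\hat x(y(t))-y(t)\|_V^2$. Then*
$$W(y(t+1),q(t+1))\le E(y(t))-p/4+2\gamma .$$

**Proof:** Write $y=y(t)$, $y'=y(t+1)$, $q'=q(t+1)$ and $\hat x=\hat x(y)$. By (8), $\|y'-\hat x\|_V^2\le2\gamma$. Hence
$$F(y')\ge f(\hat x)-\tfrac12\|\hat x-y'\|_V^2\ge F(y)+p/2-\gamma .$$
By concavity of $D(q',\cdot)$,
$$D(q',y')\le D(q',y)+\|y'-y\|_V^2\le F(y)+5\gamma+2p .$$
Thus $E(y')\le E(y)-p/2+\gamma$ and $\Gamma(q',y')\le6\gamma+3p/2$. Add one sixth of the second inequality to the first. *Q.E.D.*

### A.3 The Main Proof

Let $W_t$ and $\Gamma_t$ be the values at the start of round $t$. Suppose that, for some $\kappa\ge0$, step A1) achieves
$$\gamma\le\Gamma_t/24+2\kappa. \tag{12}$$
By Lemma 8, (7) and the boundedness of $\Gamma$,
$$W_{t+1}\le W_t-p/4-\Gamma_t/12+4\kappa\le W_t-c_1W_t^2+4\kappa, \tag{13}$$
where $c_1>0$ is a constant.

If $\sigma<1$, Part 1 of Lemma 7 gives (12) with $\kappa=0$, provided that $\alpha$ is small and $\alpha K\ge(\ln24)/c$. Then $W_t$ decreases to zero, and $W$ does not increase during step A1). This proves (a).

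Now let $\sigma\le1$ and $\kappa>0$. By Part 2 of Lemma 7, for small enough $\alpha$ a dual update gives
$$\Gamma'\le(1-c\alpha\kappa/2)\Gamma\ \text{ if }\Gamma\ge\kappa,\qquad\Gamma'\le2\kappa\ \text{ if }\Gamma<\kappa .$$
After $k$ updates, the gap is therefore at most $\max\{(1-c\alpha\kappa/2)^k\Gamma_t,\,2\kappa\}$. Hence (12) holds once $\alpha K\ge2\ln24/(c\kappa)$, and $W\le W_t+\kappa/3$ throughout step A1).

Let $\bar W=\sqrt{8\kappa/c_1}$. By (13), $W_t$ falls by at least $4\kappa$ when $W_t\ge\bar W$, and it never rises by more than $4\kappa$. The sequence $W_t$ thus enters $[0,\bar W+4\kappa]$ and never leaves it. Choosing $\kappa$ small proves both bounds in (b).

These estimates apply to each round separately. If $\alpha_t\to0$ and $\alpha_tK_t\to\infty$, they eventually hold for every $\kappa>0$, so $\delta(t)\to0$. *Q.E.D.*

## B Proof of Proposition 3

### B.1 The Network

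Let $n=h-1$, $m=\lfloor n/2\rfloor$, $\theta=m/n$ and $M=\binom nm\ge2$. The hypothesis says that $\eta m(1-\theta)>1$. We can therefore choose $\beta\in(0,1/2)$ so small that, with $\mu=1-(2-\theta)\beta$,
$$c_0:=\eta m\,\frac{\mu(1-\beta)-\theta}{1+\beta}-1>0 .$$
Let $\kappa=1/(\beta c_0)$. Place links $0,1,\dots,n$ in series, and introduce the following classes.

- A *through* class uses all $h$ links. It has demand $1-2\beta$ and utility $2hs$.
- Each link $l\ge1$ has a one-hop *filler* class with demand $1-\mu$ and utility $2hs$.
- Link 0 has a one-hop *local* class with demand $\beta+1/\kappa$ and marginal utility $1-\kappa(s-\beta)$.
- For each $m$-subset $S$ of $\{1,\dots,n\}$, a *cross* class uses link 0 and then the links of $S$. It has demand $2\beta/M$ and marginal utility $m+1-(s-\beta/M)$.

A cross path jumps over each run of skipped links by one bypass link of unit capacity, so it has at most $h$ hops. A bypass link is offered at most $2\beta<1$. It never rejects, and its cost remains zero if it starts at zero.

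Give cost 1 to links $0,\dots,n$ and cost 0 to the bypass links. At these costs, the unique maximizer of $f(x)-q^THx$ admits the through and filler classes fully, gives $\beta$ to the local class, and gives $\beta/M$ to each cross class. It fills links $0,\dots,n$ exactly, so it is the unique solution of (1).

The optimal costs are also unique. The local class forces $q_0=1$. The cross classes then force $\sum_{l\in S}q_l=m$ for every $S$, and hence $q_l=1$ for $l\ge1$.

### B.2 The Escaping Trajectory

Start with $y$ optimal, zero bypass costs, $q_0=1$, and $q_1=\dots=q_n$ slightly below 1. We will see that these last costs remain equal. Put
$$u=q_0-1,\qquad p=m+1-(q_0+mq_1).$$
Let $\xi$ and $Y$ be the amounts by which the total cross load exceeds $\beta$ in $x(q,y)$ and in $y$, respectively. Let $\zeta$ and $Z$ be the corresponding amounts by which the local load falls short of $\beta$.

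Choose a neighborhood of the stationary point, independent of $\alpha\le1$ and $K$, in which the following hold: the through and filler classes are fully admitted, the other classes are interior, $|\xi|\le\beta$, and the projection in (5) is inactive on links $0,\dots,n$. In this neighborhood,
$$\xi=\frac{Y+Mp}{2},\qquad\zeta=\frac{Z+u}{1+\kappa}. \tag{14}$$
We claim that, while the state remains there,
$$p>0,\qquad Y\ge0,\qquad0\le c_0u\le p,\qquad0\le Z\le u/\kappa. \tag{15}$$
This holds initially. Given (15), equation (14) yields
$$\xi\ge p,\qquad0\le\zeta\le u/\kappa\le\beta\xi. \tag{16}$$
The primal update sets $Y=\xi$ and $Z=\zeta$, so it preserves (15).

Consider a dual update. By (16), $e_0=\xi-\zeta$ lies in $[(1-\beta)\xi,\xi]$. Set $\exp(\tau_0)=1+e_0$, and set all other $\tau_l$ to zero. Then $g_0=e_0$, and for $l=1,\dots,n$,
$$g_l=\frac{\mu+\theta\xi}{1+e_0}-\mu=-\frac{\mu e_0-\theta\xi}{1+e_0}\le-\frac{(1+c_0)\xi}{\eta m}<0 .$$
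This $\tau$ satisfies (2). It is the only solution, because the carried loads are unique and leave slack on every link other than link 0.

The update increases $u$ by $\alpha e_0\le\alpha\xi$. It increases $p$ by
$$\alpha(\eta m|g_1|-e_0)\ge\alpha c_0\xi .$$
Hence (15) is preserved, and $p$ is multiplied by at least $1+\alpha c_0$. The state must therefore leave the fixed neighborhood, however small the initial value of $p$ is. *Q.E.D.*

## C Proof of Proposition 4

Index the links modulo 3, so that the two-hop paths are $(l,l+1)$. Let $\omega=\sqrt{\alpha K}\le\varepsilon^2$, and let $y_l$ be the auxiliary variable of the one-hop class on link $l$. At the start of a round, put
$$Y_l=y_l-(1-2\varepsilon),\qquad U_l=\frac{q_l-1}{\omega},\qquad z_l=Y_l+\mathrm iU_l .$$
The demand constraint says that $Y_l\le1/2$. All constants implied by $O(\cdot)$ are absolute, and primes denote values after the round.

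### C.1 One Round

Suppose that $|z_l|\le3/4$ for all $l$. Since $|g_l|\le1$, each cost moves by at most $\omega^2$ during the round, so $|q_l-1|\le\omega$ throughout. The two-hop classes are then fully admitted, and
$$e_l=\min\{Y_l-(q_l-1),\,1/2\}=Y_l+O(\omega).$$

Let $b_l=1-\exp(-\tau_l)$ and $\psi(v)=v^+/(1+v^+)$. Link $l$ carries the load $(1-b_l)(1+e_l-\varepsilon b_{l-1}-\varepsilon b_{l+1})$. By (2),
$$b_l=\psi(e_l-\varepsilon b_{l-1}-\varepsilon b_{l+1})=\psi(Y_l)+O(\varepsilon).$$
Since $g_l=e_l-\varepsilon b_{l-1}$, we obtain
$$U_l'=U_l+\omega\big[Y_l-\varepsilon\psi(Y_{l-1})+O(\varepsilon^2)\big],\qquad Y_l'=\min\{Y_l-\omega U_l',\,1/2\}.$$
In complex form,
$$z_l'=\tilde z_l-\kappa_l,\qquad\tilde z_l=\exp(\mathrm i\omega)z_l-\mathrm i\omega\varepsilon\psi(Y_{l-1})+O(\omega\varepsilon^2). \tag{17}$$
Here $\kappa_l\in[0,\omega|U_l'|]$ is the amount removed by the minimum. If $\kappa_l>0$, we say that link $l$ is *clipped*. In that case $Y_l'=1/2$, and
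$$1/2\le|z_l'|\le|\tilde z_l|. \tag{18}$$

### C.2 One Period

Write $z_l=\varrho_l\exp(\mathrm i\theta_l)$, and let $\phi_l=\theta_{l-1}-\theta_l=2\pi/3+\chi_l$ modulo $2\pi$. Call a state *rotating* if
$$|\varrho_l-1/2|\le\tfrac12\varepsilon^{3/4}\ \text{ for all }l,\qquad\|\chi\|\le\chi_0,$$
where $\chi_0\le1/10$ is an absolute constant chosen below. For such a state, $\sum_l\chi_l=0$. The rotating states with $y\in\Omega$ form a set with nonempty interior.

A *period* consists of $\lceil2\pi/\omega\rceil$ rounds. We show that a rotating state is rotating again one period later.

By (17), $|\tilde z_l|=\varrho_l+O(\omega\varepsilon)$. Using (18) and induction over the rounds, we get $|\varrho_l-1/2|\le\varepsilon^{3/4}$ throughout the period. In polar coordinates, (17) then reads
$$\begin{aligned}\tilde\varrho_l&=\varrho_l-\omega\varepsilon\,\psi(\tfrac12\cos\theta_{l-1})\sin\theta_l+O(\omega\varepsilon^{7/4}),\\ \tilde\theta_l&=\theta_l+\omega-2\omega\varepsilon\,\psi(\tfrac12\cos\theta_{l-1})\cos\theta_l+O(\omega\varepsilon^{7/4}).\end{aligned} \tag{19}$$

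*Effect of clipping.* In a clipped round, $|U_l'|^2=\varrho_l'^{\,2}-1/4=O(\varepsilon^{3/4})$. Clipping changes the phase by at most $4\kappa_l|U_l'|=O(\omega\varepsilon^{3/4})$. Every round thus advances the phase by $\omega(1+O(\varepsilon^{3/4}))$.

A clipped round ends at a phase within $O(\varepsilon^{3/8})$ of a multiple of $2\pi$. There are therefore $O(\varepsilon^{3/8}/\omega)$ clipped rounds in the period, and their total effect on the phase is $O(\varepsilon^{9/8})$. In particular, $k$ rounds into the period,
$$\theta_l(k)=\theta_l(0)+k\omega+O(\varepsilon). \tag{20}$$

*Averaging.* Let $I=\int_0^{2\pi}\psi(\tfrac12\cos s)\cos s\,ds>0$. Then
$$\int_0^{2\pi}\psi\big(\tfrac12\cos(s+\phi)\big)\exp(-\mathrm is)\,ds=I\exp(\mathrm i\phi).$$
Insert (20) into (19) and sum over the period. The sums are Riemann sums of Lipschitz functions with mesh $\omega$. With $\phi_l$ evaluated at the start of the period, the phase $\theta_l$ increases by
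$$\lceil2\pi/\omega\rceil\omega-2\varepsilon I\cos\phi_l+O(\varepsilon^{9/8}). \tag{21}$$
If link $l$ is never clipped, its modulus increases by
$$\varepsilon I\sin\phi_l+O(\varepsilon^{7/4})>0. \tag{22}$$

*The moduli.* If link $l$ is never clipped, (22) preserves the lower bound on $\varrho_l$. Otherwise, (18) applied at the last clipped round gives a final modulus of at least $1/2-O(\varepsilon)$.

For the upper bound, (20) shows that in some round the phase is within $O(\varepsilon)$ of a multiple of $2\pi$. There, $Y_l\le1/2$ gives $\varrho_l\le1/2+O(\varepsilon^2)$. The final modulus is hence at most $1/2+O(\varepsilon)$. For small $\varepsilon$, both bounds required of a rotating state hold.

*The phase differences.* Let $a=\sqrt3\,\varepsilon I$. Expanding (21) about $\phi_l=2\pi/3$ gives
$$\chi_l^{\rm new}=\chi_l+a(\chi_{l-1}-\chi_l)+O\big(\varepsilon\|\chi\|^2+\varepsilon^{9/8}\big).$$
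On vectors with $\sum_l\chi_l=0$, the linear part multiplies the norm by $\sqrt{1-3a+3a^2}$, which is at most $1-a$ for $a\le1/2$. Choose $\chi_0$ so that the quadratic error is at most $a\chi_0/2$. Then choose $\varepsilon$ so that the remaining error is at most $a\chi_0/2$. It follows that $\|\chi^{\rm new}\|\le\chi_0$.

By induction, every period starts in a rotating state. The load offered to link $l$ is therefore always
$$1+\tfrac12\cos\theta_l+O(\varepsilon^{3/4}),$$
and (20) holds in every period. This proves the oscillation. Finally, the carried load is at most $1-e_l^-$. Its average over each period is thus at most $1-1/(2\pi)+O(\varepsilon^{3/4})$, which is less than $0.85$ for small $\varepsilon$. *Q.E.D.*
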